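# From Robust Instability to Periodic Oscillation: An $H_\infty$ Closing Lemma with Application to Neuronal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust instability of an equilibrium is widely used as a substitute for persistence of periodic oscillation. We prove a theorem that connects the two. It concerns smooth nonlinear systems of any order with an unstructured stable LTI perturbation, under a rank condition on the perturbation channel and a non-flatness condition on the nonlinearity. Suppose that the system has a single equilibrium, which is hyperbolic, and a nonconstant solution bounded for all time. Then, arbitrarily close in the $H_\infty$ norm, there is an open set of perturbations that have a periodic orbit. The orbit can be made to approximate any prescribed waveform on a finite interval. Consequently, as long as the equilibrium stays unique and nonsingular and solutions stay bounded, periodic orbits exist for an open dense set of perturbations below the robust instability radius. The largest radius with this property equals the infimal norm of a robustly globally stabilizing perturbation. "Open dense" cannot in general be improved to "all", and stability of the orbits is not claimed. The results cover the uncertain FitzHugh-Nagumo model, and for a symmetric class of such models the radius is found in closed form.

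## I. Introduction

Many biological functions rely on periodic oscillations, and models of these oscillations always neglect some dynamics. Hara, Iwasaki and Hori [1] proposed to measure their robustness by the robust instability radius (RIR), the smallest $H_\infty$ norm of a stable perturbation that stabilizes the equilibrium. The RIR has since been determined for several classes of plants and networks [2]–[4]. As [1] points out, however, instability of an equilibrium is only a proxy for the oscillation of interest.

The gap between the two is real. In the plane it is bridged by the Poincaré-Bendixson theorem, but a dynamic perturbation adds arbitrarily many states. From dimension three on, a smooth flow can have bounded solutions, a unique unstable equilibrium and no periodic orbit [5]. Instability and boundedness are known to give oscillation in the weaker sense of Yakubovich [6].

The existing guarantees of periodicity need more structure. Describing function bounds require attenuation of the higher harmonics [7]. The small-gain theory of [8] works near a known nondegenerate cycle. Dominance theory [9], [10] requires essentially planar dynamics and perturbations that decay at a prescribed rate. Pugh's closing lemma [11] needs no such structure, but it changes the vector field locally in the state space, which a linear time-invariant (LTI) perturbation cannot do. To our knowledge, no closing lemma has been available for LTI uncertainty.

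In this paper we prove one (Theorem 1). It assumes a unique hyperbolic equilibrium, a nonconstant solution bounded for all time, and the rank and non-flatness conditions (A1), (A2) below. It yields an alternative of Poincaré-Bendixson type in every dimension (Theorem 2). Where the equilibrium is unique and nonsingular and solutions are bounded, an open dense set of perturbations gives either global stability or a periodic orbit. The RIR therefore guarantees a periodic orbit outside a nowhere dense set of perturbations. We apply this to the FitzHugh-Nagumo model of [1], and show that the guarantee is sharp for a symmetric class of such models (Theorem 3).

Several devices in the proof are borrowed. Adding power spectra by separating signals in time comes from the losslessness theorems [12], [13]. The trigonometric product in Appendix A is that of Salem and Zygmund [14]. The fact that a periodic solution survives when a delay grows by whole periods is familiar from delay equations [15].

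**Notation:** $\mathbf{RH}_\infty$ is the space of proper stable real rational matrices of the appropriate size, with norm $\|\cdot\|$ and open balls $\mathbb B(\rho)$ about zero. For a matrix, $|\cdot|$ is the spectral norm and $|\cdot|_*$ is the sum of the singular values. The Fourier transform of $u$ is $\hat u$. A function of $\omega$, or of $s=j\omega$, acts on signals as a Fourier multiplier, not necessarily causal. A *filter* is a continuous, compactly supported matrix function with $E(-\omega)=\overline{E(\omega)}$. For an interval $I$, $\mathbf 1_I$ is the indicator of $I\cup(-I)$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

## II. Robust Oscillation Radius (ROR)

For $\delta\in\mathbf{RH}_\infty$, consider the system

$$\Sigma(\delta):\quad \dot x=Ax+B_1\phi(y)+B_2\,\delta(s)z+d,\qquad y=C_1x,\quad z=C_2x,$$

where $\phi:\mathbb R^m\to\mathbb R^l$ and $d$ is constant. With a minimal realization of $\delta$, this is an ordinary differential equation. We assume the following throughout.

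**(A1)** For every $\omega\in\mathbb R$, the matrices

$$\begin{bmatrix}j\omega I-A&B_2\\ C_1&0\end{bmatrix},\qquad \begin{bmatrix}j\omega I-A&B_1\\ C_2&0\end{bmatrix}$$

have full row rank and full column rank, respectively.

**(A2)** $\phi$ is $C^\infty$, and at the output $\bar y$ of each equilibrium under consideration, some derivative of $\phi$ of order at least two is nonzero.

Every analytic non-affine $\phi$ satisfies (A2). For scalar $\phi$ and $\delta$, (A1) says that the two channels joining them have no invariant zero on the imaginary axis. It also holds for every system of the form $\dot x=\phi(x)+\delta(s)x$.

Let $\mathcal P$ be the set of $\delta$ for which $\Sigma(\delta)$ has a nonconstant periodic solution. Let $\mathcal G$ be the set for which it has a globally asymptotically stable equilibrium. These sets are disjoint. Their interiors in $\mathbf{RH}_\infty$ consist of the perturbations for which each property is robust.

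We call $\delta$ *regular* if $\Sigma(\delta)$ has exactly one equilibrium, the Jacobian there is nonsingular, and all solutions are bounded for $t\ge0$. Suppose that $\mathbb B(\rho_0)$ consists of regular perturbations. With $\inf\emptyset:=\rho_0$, define

$$\begin{aligned}
\rho_*&:=\inf\{\|\delta\|:\ \delta\in\mathbb B(\rho_0),\ \text{the equilibrium is exponentially stable}\},\\
\rho_g&:=\inf\{\|\delta\|:\ \delta\in\mathbb B(\rho_0)\cap\operatorname{int}\mathcal G\},\\
\rho_{\rm osc}&:=\sup\{\rho\in[0,\rho_0]:\ \operatorname{int}\mathcal P\text{ is dense in }\mathbb B(\rho)\}.
\end{aligned}$$

The first is the RIR, with the motion of the equilibrium taken into account as in [1, Sec. V]. We call the last the *robust oscillation radius* (ROR).

## III. Preliminaries

### A. The Loop Equation

In this section, in Section IV-A and in Appendix A, we fix $\delta_0$ with the following property.

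**(A3)** $\Sigma(\delta_0)$ has exactly one equilibrium, this equilibrium is hyperbolic, and some nonconstant solution is bounded on $\mathbb R$.

Let $\bar y,\bar z$ be the equilibrium outputs. We measure $y$ and the full state $\xi$ from their equilibrium values, so that

$$\dot\xi=\mathcal A\xi+\mathcal Bf(y),\qquad y=\mathcal C\xi,\qquad f(y):=\phi(\bar y+y)-\phi(\bar y)-\phi'(\bar y)y.$$

Let $f_p$ be the first nonzero Taylor term of $f$, of degree $p\ge2$. Choose a vector $\mathsf v$ with $\mathsf f:=f_p(\mathsf v)\ne0$. Put

$$R:=(sI-A-B_1\phi'(\bar y)C_1-B_2\delta_0C_2)^{-1},\qquad
\begin{bmatrix}H&G_1\\G_2&g\end{bmatrix}:=\begin{bmatrix}C_1\\C_2\end{bmatrix}R\begin{bmatrix}B_1&B_2\end{bmatrix}.$$

These functions are strictly proper and have no imaginary pole, and $H=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$.

Row and column operations replace $j\omega I-A$ by $R(j\omega)^{-1}$ in (A1). Hence $G_1(j\omega)$ has full row rank and $G_2(j\omega)$ has full column rank. Their pseudoinverses are rational in $\omega$ without real poles. Given $\varepsilon>0$, we can therefore choose $c_0>0$ and an integer $\ell\ge1$ such that

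$$W(\omega):=\varepsilon c_0(1+|\omega|)^{-\ell}\quad\text{satisfies}\quad |G_1^\dagger|\,W\,|G_2^\dagger|\le\varepsilon. \tag{1}$$

For $\Delta$ with $\|\Delta\|_{L_\infty}\|g\|_{L_\infty}<1$, put

$$H_\Delta:=H+G_1\Delta(I-g\Delta)^{-1}G_2,\qquad y_\Delta:=\big[G_1\Delta(I-g\Delta)^{-1}\big](0)\,\bar z.$$

If $\Delta\in\mathbf{RH}_\infty$, the linear part of $\Sigma(\delta_0+\Delta)$ is still hyperbolic. Every periodic solution of

$$n=f(y),\qquad y=H_\Delta n+y_\Delta \tag{2}$$

then gives a periodic solution of $\Sigma(\delta_0+\Delta)$ with output $y$.

Fix $\varepsilon$, a target $y_*\in C_c^\infty(\mathbb R;\mathbb R^m)$ and a tolerance $\zeta\in(0,1)$. Constants may depend on these data. Let $R_0$ bound both $|y_*|$ and the output of the solution in (A3). The periodic solutions we construct will satisfy $|y|\le R_0+2$. We may thus alter $f$ outside this ball and assume that it has compact support.

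### B. Pulses and Their Spectra

A *pulse* is a signal $y\in L_1(\mathbb R)$ with $\|y\|_\infty\le R_0+1$ such that, for

$$n:=f(y),\qquad e:=y-Hn,$$

the transform $\hat e$ has compact support. Here $e$ is the forcing that the perturbation has to supply. The *surplus* of the pulse is the continuous even function

$$\sigma:=W^2|\hat n|^2-|\hat e|^2 .$$

Let $\mathcal S$ be the cone of finite nonnegative combinations of surpluses.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Write $\chi_\Omega(\omega):=\chi(\omega/\Omega)$ and $H_\lambda(s):=H(s/\lambda)$. The first lemma removes high-frequency errors.

**Lemma 1.** *Let $\tilde H=H+\chi_\Omega(H_\lambda-H)$ with $\Omega\ge1$ and $1\le\lambda\le2$. For all large $\Omega_0$ and every $y^0\in C_c^\infty$, there is $y$ such that $r:=y-\tilde Hf(y)$ has spectrum in $[-2\Omega_0,2\Omega_0]$ and*

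$$\|y-y^0\|_1+\|r\|_1\le C\|y^0-\tilde Hf(y^0)\|_1,\qquad \|y-y^0\|_\infty\le C(1+\|\dot y^0\|_\infty)/\Omega_0 .$$

*The constant and the threshold for $\Omega_0$ do not depend on $\Omega$, $\lambda$ or $y^0$.*

*Proof:* Both $\tilde H$ and $s\tilde H$ are convolutions with measures of uniformly bounded mass. The function $(1-\chi)/\omega$ and its derivative are in $L_2$, so its kernel is integrable. By scaling, the kernel of $(1-\chi_{\Omega_0})/s$ has $L_1$ norm $C/\Omega_0$.

Put $r^0:=y^0-\tilde Hf(y^0)$ and $D(u):=\tilde H(f(y^0+u)-f(y^0))-r^0$. For large $\Omega_0$, the map $u\mapsto(1-\chi_{\Omega_0})D(u)$ is a $\frac12$-contraction in both $L_1$ and $L_\infty$. In each of these norms, its fixed point $u$ is at most twice as large as $(1-\chi_{\Omega_0})r^0$. For $y:=y^0+u$ we have $r=u-D(u)=-\chi_{\Omega_0}D(u)$. The estimates follow, the second one because $\|\dot r^0\|_\infty\le\|\dot y^0\|_\infty+C$. $\square$

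Taking $\lambda=1$ and $y^0=y_*$ gives a pulse uniformly within $\zeta/2$ of $y_*$. We call it the *target pulse*.

Next we choose a spectral shape. The argument adapts the classical linearization of the central limit map at the Gaussian.

**Lemma 2.** *There is a smooth even function $\psi$, positive on $(-1,1)$ and zero elsewhere, such that the compact operator*

$$\mathcal T_\psi U:=p\,\psi\cdot(\psi^{*(p-1)}*U)/\psi^{*p}\qquad(\text{zero where }\psi=0)$$

*on $L_2(\mathbb R)$ has a fixed space of dimension at most one.*

*Proof:* The property is unchanged by dilating $\psi$ or multiplying it by a constant. Let $\psi_k(\omega)=G(\omega)\vartheta(\omega/k)$, where $G=e^{-\omega^2/2}$. Here $0\le\vartheta\le1$ is smooth and even, equals one on $[-\frac34,\frac34]$, and is positive exactly on $(-1,1)$.

Given that their sum is $\omega$, each of $p$ independent standard Gaussians has mean $\omega/p$ and variance $1-1/p$. Hence $\psi_k^{*p}/G^{*p}\to1$ uniformly on $[-k,k]$. The kernels of $\mathcal T_{\psi_k}$ thus converge pointwise to that of $\mathcal T_G$, and they are dominated by

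$$Ce^{-(1-1/p)\omega^2/2}\,e^{-(\omega-\omega')^2/(2(p-1))}\in L_2(\mathbb R^2).$$

So $\mathcal T_{\psi_k}\to\mathcal T_G$ in norm. The kernel dimension of a Fredholm operator is upper semicontinuous, so it suffices to treat $\mathcal T_G$.

Let $U=bG$ be fixed by $\mathcal T_G$, and let $Z$ be a standard Gaussian. Then

$$b(\omega)=p\,(G^{*(p-1)}*U)(\omega)/G^{*p}(\omega)=p\,\mathbb E\,b\big(\omega/p+\sqrt{1-1/p}\,Z\big).$$

The first formula bounds $b,b',b''$ by $C(1+\omega^2)e^{\omega^2/(2p)}$. Differentiating the second twice and iterating gives $b''(\omega)=p^{-k}\,\mathbb E\,b''(p^{-k}\omega+t_kZ)$ with $t_k^2\le p/(p+1)$. The expectation stays bounded, so $b''=0$. Then $b(0)=p\,b(0)$, and $b$ is a multiple of $\omega$. $\square$

The nonlinearity spreads energy to a wider band, at a cost that does not depend on the width of the band.

**Lemma 3.** *Let $I$ have center $\omega_c$ and half-length $r$. Let $I'$ have half-length $3r/2$, and center $\omega_c$ for odd $p$ and $0$ for even $p$. Define $u$ by*

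$$\hat u(\omega)=r^{-1}\big[\psi((\omega-\omega_c)/r)+\psi((\omega+\omega_c)/r)\big].$$

*For every small $\mu>0$ there is a pulse with $e=\mu u\mathsf v$ and*

$$\|y-\mu u\mathsf v\|_\infty+r\|y-\mu u\mathsf v\|_1\le C\mu^p,\qquad r\|n-\mu^pu^p\mathsf f\|_1\le C\mu^{p+1}. \tag{3}$$

*Moreover $\mathsf f^{\sf T}\hat n\ne0$ on $I'$, and*

$$r^2\sigma\ge c\mu^{2p}W^2\mathbf 1_{I'}-C\mathbf 1_I. \tag{4}$$

*The constants and the range of $\mu$ do not depend on $I$.*

*Proof:* We have $\|u\|_\infty+r\|u\|_1\le C$. Since $|f(y)|\le C|y|^p$ and $|f'(y)|\le C|y|^{p-1}$, the equation $y=Hf(y)+\mu u\mathsf v$ is solved by contraction in a ball of radius $C\mu$ for the norm $\|\cdot\|_\infty+r\|\cdot\|_1$. This and Taylor's formula give (3).

All terms in the expansion of $\hat u^{*p}$ are nonnegative. Keeping the one in which the signs of $\omega_c$ alternate gives $\widehat{u^p}\ge c/r$ on $I'$, because $\psi^{*p}>0$ on $[-\frac32,\frac32]$. By (3), $|\mathsf f^{\sf T}\hat n|\ge c\mu^p/r$ there for small $\mu$. Finally, $|\hat e|\le C\mathbf 1_I/r$. $\square$

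The energy itself comes from the solution in (A3), replayed at slightly different speeds.

**Lemma 4.** *There are $c>0$ and a band $I_*=[-2\Omega_0,2\Omega_0]$ with the following property. For every integer $P\ge1$ and all sufficiently small $\eta>0$, there are an interval $I_0\subset I_*$ of length at least $c\eta$ and an element $\sigma\in\mathcal S$ such that*

$$\sigma\ge c\,\mathbf 1_{I_0}-C_P\,\eta^P\mathbf 1_{I_*},$$

*where $C_P$ does not depend on $\eta$.*

*Proof:* Let $\xi$ be the bounded solution. The equilibrium is unique and nonsingular, so $|\dot\xi|\ge c|\xi|$. Smoothness gives $|\xi^{(k)}|\le C_k|\xi|$ for every $k$.

*Truncation.* Put $\theta:=\eta^P$ and $E(t):=\int_{-t}^t|\xi|^2$. For small $\theta$ there is $t_0\in[1,\theta^{-2}]$ with $E'(t_0)\le\theta E(t_0)$. Otherwise $E(\theta^{-2})\ge E(1)e^{1/\theta-\theta}$, contrary to $E(t)\le Ct$. Write $E:=E(t_0)\ge E(1)>0$.

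Let $\kappa$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-t_0,t_0]$, with transitions of fixed shape and unit length. Put $y^c:=\kappa\,\mathcal C\xi$ and $n^c:=f(y^c)$. Then

$$(\kappa\xi)^{\boldsymbol\cdot}=\mathcal A\kappa\xi+\mathcal Bn^c+d^c,$$

where $d^c$ is supported on the transitions and $|d^c|\le C\sqrt{\theta E}$. Solving for $\kappa\xi$ and for its derivative gives

$$\|y^c-Hn^c\|_1\le C\sqrt{\theta E},\qquad c\sqrt E\le C\|\dot n^c\|_2+C\sqrt{\theta E}.$$

Thus $\|\dot n^c\|_2^2\ge cE$, while $\|n^c\|_2^2+\|\ddot n^c\|_2^2\le CE$. It follows that $\int_{\omega_1}^{\omega_2}|\hat n^c|^2\ge cE$ for some $0<\omega_1<\omega_2$ independent of $\theta$. Hence one interval $[\omega_0,(1+\eta/2)\omega_0]$ with $\omega_0\in[\omega_1,\omega_2]$ carries at least $c\eta E$ of the energy.

*Dilation.* For $\lambda\in[1,1+\eta]$, let $y_\lambda(t):=y^c(\lambda t)$ and $n_\lambda:=f(y_\lambda)$. On $I_0:=[(1+\eta/2)\omega_0,(1+\eta)\omega_0]$ we have

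$$\frac1\eta\int_1^{1+\eta}|\hat n_\lambda(\omega)|^2d\lambda=\frac1{\eta\omega}\int_{\omega/(1+\eta)}^{\omega}|\hat n^c|^2\ge cE. \tag{5}$$

By uniform continuity, a bound of the same form holds for an average over finitely many $\lambda$.

*Correction.* Take $\Omega:=\eta^{-1/(2\ell)}$ in Lemma 1. Since $|H_\lambda-H|\le C\eta$, we have $|\tilde H-H|\le W/2$ for small $\eta$. For $k=5P\ell$,

$$\|(1-\chi_\Omega)n_\lambda\|_1\le C_P\Omega^{-k}\|n_\lambda^{(k)}\|_1\le C_P\Omega^{-k}\theta^{-2}=C_P\sqrt\theta .$$

Therefore

$$y_\lambda-\tilde Hn_\lambda=(y^c-Hn^c)(\lambda\,\cdot)+(1-\chi_\Omega)(H_\lambda-H)n_\lambda$$

has $L_1$ norm at most $C_P\sqrt{\theta E}$.

Apply Lemma 1 to $y_\lambda$ with a large $\Omega_0\ge\omega_2$. This $\Omega_0$ can be chosen independently of $\eta$ and $P$, because $\dot y_\lambda$ is uniformly bounded. We obtain a pulse with $e=(\tilde H-H)n+r$ and $|\hat n-\hat n_\lambda|+|\hat r|\le C_P\sqrt{\theta E}$. Its surplus is at least

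$$\tfrac12W^2|\hat n|^2-C_P\theta E\,\mathbf 1_{I_*}.$$

Average over $\lambda$, use (5), and divide by $E$. $\square$

## IV. Exact ROR Analysis

### A. Idea: A Self-Sustaining Family of Pulses

We do not try to close a given trajectory where it nearly returns. Instead, we assemble a periodic orbit from pulses separated by long rests at the equilibrium.

**(Step 1)** Find finitely many pulses whose total surplus is nonnegative at every frequency. Together they can supply their own forcing through a small gain.

**(Step 2)** Couple them by a small matrix of filters, so that they form a nondegenerate solution of a network of copies of the system.

**(Step 3)** Emulate the network with a single copy and a stable perturbation with long memory.

The next two propositions carry out the first two steps. Appendix A carries out the third.

**Proposition 1.** *There are arbitrarily large $\Omega_1$ for which the following holds. For every small $\mu$, there are pulses $y_1,\dots,y_M$ such that*

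- *$y_1$ is the pulse of Lemma 3 for $I=[-\Omega_1,\Omega_1]$, and $y_2$ is the target pulse;*
- *every $\hat e_i$ is supported in $[-\Omega_1,\Omega_1]$, and $\sum_i\sigma_i>0$ on this interval.*

*Proof:* Start from $I_0$ in Lemma 4 and put $I_{k+1}:=I_k'$. After $N\le C\log(1/\eta)$ steps we have $I_N\supset I_*$, and all the intervals lie in a fixed bounded set. By (4) with a fixed $\mu$, there are elements $\sigma^k\in\mathcal S$ and a constant $\gamma\in(0,1)$, independent of $\eta$ and $P$, such that $\sigma^k\ge\gamma\mathbf 1_{I_{k+1}}-\mathbf 1_{I_k}$. The sum telescopes:

$$\sum_{k<N}\gamma^k\sigma^k\ge\gamma^N\mathbf 1_{I_*}-\mathbf 1_{I_0}\ge\eta^{P_0}\mathbf 1_{I_*}-\mathbf 1_{I_0},$$

where $P_0$ does not depend on $P$. Take $P>P_0$, and add $1/c$ times the element given by Lemma 4. For small $\eta$, the result is nonnegative everywhere and positive on $I_*$.

Suppose that an element of $\mathcal S$ is nonnegative everywhere and positive on $[-\Omega,\Omega]$. Adding a small multiple of (4) for this interval makes it positive on $[-\frac32\Omega,\frac32\Omega]$. Repeating this, we reach an arbitrarily large band $[-\Omega_1,\Omega_1]$ that contains the supports of all the $\hat e$ used and that of the target pulse.

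Now add $y_1$ and $y_2$ with small positive weights. Positivity on the compact band survives if all weights are replaced by nearby rationals. Clear the denominators, and repeat each pulse according to its weight. $\square$

Stack the pulses into vectors $\mathbf y,\mathbf n,\mathbf e$. Put $J_i(t):=f'(y_i(t))$ and $J:=\operatorname{diag}(J_i)$. Each $J_i$ is in $L_2$, so its product with a square integrable multiplier is a Hilbert-Schmidt operator.

**Proposition 2.** *For a suitable family in Proposition 1, there are filters $h_0$ of size $m\times l$ and $h,h_1$ of size $mM\times lM$, with $|h_0|,|h|_*,|h_1|_*\le2W$, such that $K:=I_M\otimes(H+h_0)+h$ satisfies the following.*

1. *$K\mathbf n=\mathbf y$.*
2. *Each $I-J_i(H+h_0)$ is invertible on $L_2$.*
3. *The map $(\nu,\tau)\mapsto\nu-J(K\nu-\tau\,sh_1\mathbf n)$ from $L_2\times\mathbb R$ to $L_2$ is onto.*

*Proof:* Choose $\Omega_1$ so large that

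$$\|f'\|_\infty\sup_{|\omega|\ge\Omega_1}|H(j\omega)|<1. \tag{6}$$

Let $\tilde\chi:\mathbb R\to[0,1]$ be continuous and even, equal to one on $[-\Omega_1,\Omega_1]$, and positive exactly on $(-\frac32\Omega_1,\frac32\Omega_1)$. Write $\mathbf H:=I_M\otimes H$, and let $\Lambda$ be the row vector with $\Lambda\mathbf n=\mathsf f^{\sf T}n_1$. Consider the two filters

$$k_0:=\frac{\hat{\mathbf e}\,\hat{\mathbf n}^*}{|\hat{\mathbf n}|^2},\qquad k_1:=\tilde\chi\Big(\frac{\hat{\mathbf y}\,\Lambda}{\Lambda\hat{\mathbf n}}-\mathbf H\Big),$$

extended by zero outside $[-\Omega_1,\Omega_1]$ and $\operatorname{supp}\tilde\chi$, respectively. Both map $\mathbf n$ to $\mathbf e$. The first is small: $|k_0|_*\le W$ by Proposition 1.

The second is nondegenerate. Indeed, $I-J(\mathbf H+k_1)$ is block lower triangular. All its diagonal blocks except the first equal $I-J_i(1-\tilde\chi)H$, and these are invertible by (6). The first is $I-J_1K_{11}$, where

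$$K_{11}:=(1-\tilde\chi)H+\tilde\chi\,\hat y_1\mathsf f^{\sf T}/(\mathsf f^{\sf T}\hat n_1).$$

Its kernel has the same dimension as that of $I-K_{11}J_1$. By (3), as $\mu\to0$ we have, uniformly,

$$\mu^{p-1}K_{11}\to\frac{\hat u}{\widehat{u^p}}\,\frac{\mathsf v\mathsf f^{\sf T}}{|\mathsf f|^2},\qquad \mu^{1-p}J_1\to u^{p-1}f_p'(\mathsf v).$$

A fixed vector of the limit of $K_{11}J_1$ is a scalar signal times $\mathsf v$. Since $f_p'(\mathsf v)\mathsf v=p\mathsf f$, the transform of this signal is fixed by $\mathcal T_{\hat u}$. By Lemma 2 and upper semicontinuity, $\dim\ker(I-J(\mathbf H+k_1))\le1$ for small $\mu$. Fix such a $\mu$ and the corresponding family.

We now use the following result [16, Ch. I, Thm. 5.1]: if $\mathcal K(t)$ is an entire family of compact operators, then $\dim\ker(I-\mathcal K(t))$ equals its minimum outside a discrete set of $t$. It gives arbitrarily small real $t$ such that

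$$K:=\mathbf H+k_0+t(k_1-k_0)$$

satisfies $\dim\ker(I-JK)\le1$. This $K$ also satisfies statement 1.

Likewise, $I-J_i(H-t'\tilde\chi H)$ is invertible at $t'=1$, and hence for some arbitrarily small $t'$ common to all $i$. Put $h_0:=-t'\tilde\chi H$ and $h:=K-I_M\otimes(H+h_0)$. Statement 2 holds, and so do the bounds on $h_0$ and $h$ when $t$ and $t'$ are small.

If $I-JK$ is onto, take $h_1=0$. Otherwise, since its index is zero, its cokernel is spanned by one vector $\pi_0=K^*\pi$, where $\pi:=J^{\sf T}\pi_0\ne0$ lies in $L_1\cap L_2$. If $\tilde\chi\hat\pi$ vanished identically, then $\pi=J^{\sf T}\mathbf H^*\pi$, contrary to (6). Let $h_1$ be a small positive multiple of $-j\omega\tilde\chi\,\hat\pi\hat{\mathbf n}^*$. Then $\langle\pi_0,Jsh_1\mathbf n\rangle$ is a positive multiple of $\int\omega^2\tilde\chi|\hat\pi|^2|\hat{\mathbf n}|^2>0$. This proves statement 3. $\square$

### B. The Closing Lemma and the Exact ROR

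**Theorem 1.** *Assume (A1), (A2), and let $\delta_0$ satisfy (A3). Let $\varepsilon,\zeta>0$, and let $y_*$ be any continuous $\mathbb R^m$-valued function on a compact interval. Then there is a nonempty open set $\mathcal V\subset\delta_0+\mathbb B(\varepsilon)$ such that, for every $\delta\in\mathcal V$, the system $\Sigma(\delta)$ has a nonconstant periodic solution with $|y-y_*|<\zeta$ on that interval.*

The proof is completed in Appendix A. The target $y_*$ need not resemble any solution of $\Sigma(\delta_0)$. Thus, under these assumptions, no $H_\infty$ bound on the uncertainty limits the peak amplitude of the periodic orbits.

**Theorem 2.** *Assume (A1), (A2), and let $\mathcal U$ be an open set of regular perturbations.*

(i) *$\operatorname{int}\mathcal P\cup\operatorname{int}\mathcal G$ is dense in $\mathcal U$.*

(ii) *If $\mathcal U\cap\mathcal P=\emptyset$, then every $\delta\in\mathcal U$ with a hyperbolic equilibrium belongs to $\mathcal G$.*

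(iii) *If $\mathcal U=\mathbb B(\rho_0)$, then*

$$\rho_*\le\rho_{\rm osc}=\rho_g .$$

*In particular, periodic orbits exist for an open dense subset of $\mathbb B(\rho_*)$.*

*Proof:* Let $\mathcal U_h\subset\mathcal U$ be the set where the equilibrium is hyperbolic. For $\delta\in\mathcal U$, this means that

$$X(\omega):=j\omega I-A-B_1\phi'(\bar y)C_1-B_2\delta(j\omega)C_2$$

is invertible for all real $\omega$. By regularity and the implicit function theorem, $\bar y$ depends continuously on $\delta$. Hence $\mathcal U_h$ is open.

To show that it is dense, fix $\delta\in\mathcal U$. The matrix $X(\omega)$ is singular at finitely many frequencies, all nonzero. By (A1), $[X\ \ B_2]$ has full row rank and $[X^{\sf T}\ \ C_2^{\sf T}]^{\sf T}$ has full column rank. So a generic real matrix $F$ makes $X-B_2FC_2$ invertible at those frequencies. For every $\omega$, the polynomial $\det(X(\omega)-\theta B_2FC_2)$ then has finitely many roots $\theta$.

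For $t_1,t_2>0$, the perturbation $\delta+Fs/(t_1s+t_2)$ preserves the equilibrium and is at distance $|F|/t_1$ from $\delta$. It has the eigenvalue $j\omega$ only if $\omega\neq0$ and $t_1-jt_2/\omega=1/\theta$ for one of these roots. Such pairs $(t_1,t_2)$ form a semialgebraic set of dimension at most one. Hence $\mathcal U_h$ is dense.

Next, every $\delta\in\mathcal U_h\setminus\mathcal G$ satisfies (A3). If the equilibrium is unstable, take a solution in its unstable manifold. If it is stable, some solution does not converge to it, and we take a solution in the limit set of that one. By Theorem 1, $\delta$ lies in the closure of $\operatorname{int}\mathcal P$. This proves (ii). It also proves (i), because every nonempty open subset of $\mathcal U_h$ either lies in $\mathcal G$ or contains such a $\delta$.

For (iii), the ball $\mathbb B(\rho_g)$ misses $\operatorname{int}\mathcal G$, so $\rho_{\rm osc}\ge\rho_g$ by (i). Any larger ball within $\mathbb B(\rho_0)$ meets $\operatorname{int}\mathcal G$, which is disjoint from $\mathcal P$. Hence equality holds. Finally, each point of $\mathcal U\cap\operatorname{int}\mathcal G$ is a limit of points of $\mathcal G\cap\mathcal U_h$, whose equilibria are exponentially stable. So $\rho_*\le\rho_g$. $\square$

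The exceptional set in Theorem 2 cannot be removed. Consider the field on $\mathbb R^3$ given in cylindrical coordinates by $\dot r=r-r^3$, $\dot\theta=1$, $\dot x_3=-x_3$. Insert a Kuperberg plug [5] that traps its only cycle. The resulting smooth field $\phi$ has no periodic orbit, and it satisfies $|\phi(x)|\ge c|x|$ and $x^{\sf T}\phi(x)\le C-|x|^2$.

For $\dot x=\phi(x)+\delta(s)x$, all small $\delta$ are regular: the first bound gives uniqueness of the equilibrium, and the second gives boundedness through the bounded real lemma. The origin is a hyperbolic saddle, so $\rho_*>0$. Nevertheless $0\notin\mathcal P$.

## V. Applications to Neuronal Dynamics

We return to the uncertain FitzHugh-Nagumo model studied in [1],

$$c\dot v=v-v^3/3+i-(1+\delta(s))w,\qquad \tau\dot w=v+\alpha-\beta w, \tag{7}$$

with $c,\tau>0$, $0<\beta<1$ and $\alpha,i\in\mathbb R$. In this section and in Appendix B, the letters follow [1]. In particular,

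$$p:=\beta/\tau-1/c,\qquad q:=(1-\beta)/(c\tau).$$

**Theorem 3.** *Consider (7) with $\rho_0=1-\beta$.*

(i) *The assumptions of Theorem 2(iii) hold, and hence $\rho_*\le\rho_{\rm osc}=\rho_g$.*

(ii) *Suppose in addition that*

$$\alpha=i=0,\qquad p<0,\qquad 2q>p^2,\qquad 2\beta/\tau<p+\sqrt{4q-p^2}. \tag{8}$$

*Then*

$$\rho_*=\rho_{\rm osc}=\rho_g=\tfrac12c\tau|p|\sqrt{4q-p^2}.$$

*Proof of (i):* Take $y=v$, $z=w$, $\phi(v)=v^3/3$ and $B_1=B_2=(-1/c,0)^{\sf T}$. Up to sign, the determinants in (A1) are $(j\omega+\beta/\tau)/c$ and $1/(c\tau)$. Condition (A2) is clear.

Equilibria are the zeros of $v-v^3/3+i-(1+\delta(0))(v+\alpha)/\beta$. This cubic has a negative derivative everywhere when $\delta(0)>\beta-1$. So the equilibrium is unique and nonsingular.

The vector $X$ formed by $w$ and the state of $\delta$ obeys a stable linear equation driven by $v+\alpha$. For a suitable $P\succ0$, the function $V=cv^2/2+X^{\sf T}PX$ therefore satisfies

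$$\dot V\le-v^4/3-|X|^2+C(1+|v|)(1+|v|+|X|).$$

The right side is negative outside a compact set, so all solutions are bounded. $\square$

Part (ii) is proved in Appendix B.

For $c=1$, $\tau=10$, $\alpha=0.7$, $\beta=0.8$ and $i=0.4$, a numerical line search in [1] gave $\rho_*\approx0.118$. A limit cycle was observed there by simulation for one first order perturbation just below this value. By Theorem 3(i), a periodic orbit exists for an open dense set of perturbations in the whole ball $\mathbb B(\rho_*)$, with no restriction on order or decay rate.

For $c=\tau=1$, $\beta=0.2$ and $\alpha=i=0$, condition (8) holds and all three radii equal $0.64$. Below this value, periodic orbits are generic. Immediately above it, there is an open set of perturbations for which every solution converges to rest.

## VI. Conclusion

We have proved a closing lemma for stable LTI perturbations. Under (A1), (A2) and regularity, it makes the RIR a rigorous lower bound on the radius of generic periodic oscillation, and it identifies the latter with the radius of robust global stabilization. The bound is attained for the FitzHugh-Nagumo models satisfying (8).

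The orbits we construct are long and spend most of their time near the equilibrium. We do not claim that they are stable, and we give no bound on the order of the perturbations. We do not know whether the exceptional set is empty for (7). Systems with several equilibria, and structured uncertainty such as that of [4], are not covered.

## Appendix

### A. Proof of Theorem 1

After subtracting $\bar y$, approximating and reducing $\zeta$, we may assume that $y_*\in C_c^\infty$ and that no constant is within $\zeta$ of it on the given interval. It suffices to construct the open set within distance $C_*\varepsilon$ of $\delta_0$ for small $\varepsilon$. Here $C_*$ denotes constants that depend only on $m$ and $l$.

Fix the data of Proposition 2. We use $L$ copies of each pulse. The constants $C$ and $\Gamma$ below do not depend on $L$ or on the spacing $S$ introduced later.

**1) A bounded polynomial that contains the coupling.** We first write

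$$h(\omega)=\sum_r\beta_r\beta_r^*\otimes\kappa_r(\omega),\qquad \sum_r|\kappa_r|\le C_*W. \tag{9}$$

The sum is finite, the $\beta_r\in\mathbb C^M$ are constant unit vectors, and the $\kappa_r$ are continuous, compactly supported and of size $m\times l$.

To obtain (9), split $h$ into $ml$ matrices of size $M\times M$. At a given frequency, diagonalize their Hermitian and skew-Hermitian parts, which gives (9) at that frequency. Nearby, expand the small remainder in a fixed basis of rank one projections. A partition of unity completes the construction.

Label the copies by $a=1,\dots,D$, where $D=ML$, and let $i(a)$ be the pulse of which $a$ is a copy. For a unit vector $\beta\in\mathbb C^M$ and $|z_a|=1$, the product

$$\prod_{a=1}^D\Big(1+jL^{-1/2}\big(\beta_{i(a)}z_a+\bar\beta_{i(a)}z_a^{-1}\big)\Big)$$

has modulus at most $e^2$. Let $P_\beta(z)$ be one minus its part of total degree zero. That part is an average over common rotations of the $z_a$, so $|P_\beta|\le1+e^2$. Put

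$$\mathfrak h(\omega,z):=\sum_rP_{\beta_r}(z)\kappa_r(\omega)=\sum_\gamma\mathfrak h_\gamma(\omega)z^\gamma .$$

Averaging with $\overline{\mathfrak h(-\omega,\bar z)}$ makes each $\mathfrak h_\gamma$ a filter.

Only nonzero $\gamma\in\{-1,0,1\}^D$ whose entries sum to zero occur. Write $[a]$ for the $a$th unit vector and $|\gamma|_1=\sum|\gamma_a|$. Expanding the product gives

$$|\mathfrak h|\le C_*W,\qquad |\mathfrak h_\gamma|\le CL^{-|\gamma|_1/2},\qquad \mathfrak h_{[a]-[b]}=h_{i(a)i(b)}/L\quad(a\ne b). \tag{10}$$

Construct $\mathfrak h^1$ from $h_1$ in the same way. All these filters are supported in a band independent of $L$.

**2) An approximate solution on a ring.** Let $Q=5^D$. Identify the sites of $\mathbb Z/Q\mathbb Z$ with $\{-2,\dots,2\}^D$ through $\alpha\mapsto\sum\alpha_a5^{a-1}$. Let $z_a$ act on $L_2(\mathbb R)^Q$ as the cyclic shift by $5^{a-1}$, and put

$$\mathbf K:=H+h_0+\mathfrak h.$$

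By (10), $\|\mathbf K\|\le C$.

Call the sites $[a]$ *active*. Define $N_{[a]}:=n_{i(a)}$, and $N_\alpha:=0$ at the other sites. Put $Y:=\mathbf KN$ and $Y^1:=s\mathfrak h^1N$. The $L_2$ norms of $N$, $Y$ and $Y^1$ are at most $C\sqrt L$.

The sums $\gamma+[b]$ involve no carries. By (10) and statement 1 of Proposition 2, with $i=i(a)$,

$$Y_{[a]}=y_i-h_{ii}n_i/L,\qquad Y^1_{[a]}=(sh_1\mathbf n)_i-s(h_1)_{ii}n_i/L. \tag{11}$$

At an inactive site, $Y_\alpha=\sum_b\mathfrak h_{\alpha-[b]}n_{i(b)}$. This vanishes unless the entries of $\alpha$ sum to one, and then $k:=|\alpha|_1\ge3$. At most $k$ indices $b$ have $|\alpha-[b]|_1=k-1$, and the others have $|\alpha-[b]|_1=k+1$. For $L\ge2$, it follows that

$$\|Y_\alpha\|_\infty\le C\big(kL^{-(k-1)/2}+ML\cdot L^{-(k+1)/2}\big)\le C/L. \tag{12}$$

Use the Lipschitz bound on $f$ at the active sites and $|f(y)|\le C|y|^2$ at the others. This gives

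$$\|N-f(Y)\|_2^2\le CD/L^2+CL^{-2}\|Y\|_2^2\le C/L. \tag{13}$$

**3) The linearization on the ring.** Give pairs $(\nu,\tau)$ the norm $(\|\nu\|_2^2+L\tau^2)^{1/2}$. We claim that, for large $L$,

$$\mathbf L(\nu,\tau):=\nu-f'(Y)(\mathbf K\nu-\tau Y^1)$$

has a right inverse bounded independently of $L$.

By (10)–(12), each of the following replacements changes $\mathbf L$ by $O(1/L)$ in norm.

- Replace $f'(Y)$ by $J_{i(a)}$ at the active sites and by zero elsewhere.
- Replace $Y^1_{[a]}$ by $(sh_1\mathbf n)_{i(a)}$.
- Add the missing diagonal terms $h_{ii}/L$ to the coupling between active sites.

It suffices to solve the modified equation for a right side $F$. At the inactive sites it reads $\nu=F$. Substituting this leaves an equation on the active sites, with a right side of norm at most $C\|F\|_2$.

Split that equation into its mean over the $L$ copies of each pulse and its part of mean zero. On the part of mean zero the coupling vanishes, and statement 2 of Proposition 2 applies. On the mean, the operator is that of statement 3, with the norms on both sides multiplied by $\sqrt L$. This proves the claim.

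With $L$ fixed, now approximate $N$ in $L_2$ by a smooth compactly supported function. Approximate $h_0$, and the coefficients in (9) for $h$ and $h_1$, in $L_2$ by smooth functions that vanish near $\omega=0$. Keep their supports in a fixed band, keep their bounds up to a factor two, and symmetrize as before.

Under this approximation, $Y$ and $Y^1$ converge in $L_2$ and $L_\infty$, and $f'(Y)\mathbf K$ converges in Hilbert-Schmidt norm. So the bounds above persist with larger constants. We keep the same notation. Now $N$, $Y$, $Y^1$ and the convolution kernel $\mathbf k$ of $\mathbf K$ are all $O((1+|t|)^{-2})$.

**4) From the ring to one periodic signal.** For a family $U=(U_q)$ with this decay, put

$$U_S(t):=\sum_{q\in\mathbb Z}U_{q\bmod Q}(t-qS).$$

This has period $T_0:=QS$. We give periodic signals the norm of $L_2[0,T_0]$.

Substitute $z_a=\exp(-j\omega S5^{a-1})$ into $h_0+\mathfrak h$ and into $\mathfrak h^1$. This gives filters $E$ and $E^1$ that vanish at zero and satisfy $|E|+|E^1|\le C_*W$. With $K_S:=H+E$, we have $K_SN_S=Y_S$ and $sE^1N_S=Y_S^1$.

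Let $\Pi$ be the isometry that cuts a periodic signal $V$ into cells: $(\Pi V)_q(t)=V(qS+t)$ for $|t|<S/2$, and zero otherwise. As $S\to\infty$, we have $\Pi U_S\to U$ in $L_2$ and in $L_\infty$. In particular, $\Pi(N_S-f(Y_S))\to N-f(Y)$.

The operator $\Pi f'(Y_S)K_S\Pi^*$ has the integral kernel

$$f'\big((\Pi Y_S)_q(t)\big)\cdot\mathbf k_S\big((q-q')S+t-t'\big)\quad\text{for }|t'|<S/2,$$

and zero for other $t'$. The first factor tends to $f'(Y)$ in $L_2$. For fixed $(q,t)$, the second tends to $\mathbf k_{q-q'}(t-t')$ in $L_2$ of $(q',t')$, and its norm is bounded uniformly in $q$, $t$ and $S$. By dominated convergence, the operator tends to $f'(Y)\mathbf K$ in Hilbert-Schmidt norm.

Hence $(\nu,\tau)\mapsto\nu-\Pi f'(Y_S)(K_S\Pi^*\nu-\tau Y_S^1)$ tends to $\mathbf L$ in norm. If its value lies in the range of $\Pi$, then so does $\nu$. Therefore, for each large $L$ and all large $S$, the periodic operator

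$$\mathcal L(\nu,\tau):=\nu-f'(Y_S)(K_S\nu-\tau Y^1_S)$$

has a linear right inverse $\mathcal R$, and

$$\|\mathcal R\|\le\Gamma,\qquad \|N_S\|_2\le C\sqrt L,\qquad \|N_S-f(Y_S)\|_2\le C/\sqrt L. \tag{14}$$

Moreover, $\|Y_S\|_\infty\le R_0+1+C/L$. On a cell that carries the target pulse, $Y_S$ is within $\zeta/2+C/L$ of a translate of $y_*$.

**5) A solution that survives small changes.** Put $\mathsf m:=G_1^\dagger EG_2^\dagger$ and $\mathsf m^1:=G_1^\dagger E^1G_2^\dagger$. By (1), both are bounded by $C_*\varepsilon$. For small $\varepsilon$, define the filters

$$\Delta^0:=(I+\mathsf mg)^{-1}\mathsf m,\qquad \Delta^1:=(I-\Delta^0g)\,\mathsf m^1(I-g\Delta^0),\qquad \Delta_\tau:=\Delta^0+(e^{-j\omega\tau}-1)\Delta^1 .$$

They are bounded by $C_*\varepsilon$ and vanish at zero. Direct substitution gives

$$H_{\Delta_\tau}=K_S-\tau sE^1+O(\tau^2),$$

where the remainder is uniform and supported in the fixed band. Put

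$$y(\nu,\tau):=H_{\Delta_\tau}(N_S+\nu),\qquad \mathcal F(\nu,\tau):=N_S+\nu-f(y(\nu,\tau)).$$

A multiplier bounded by $C/(1+|\omega|)$ maps $L_2[0,T_0]$ into $L_2\cap L_\infty$, with a bound independent of $T_0\ge1$. For $\varrho:=\|(\nu,\tau)\|\le1$, the signal $y(\nu,\tau)-Y_S$ is therefore at most $C\varrho$ in both norms. It differs from $K_S\nu-\tau Y_S^1$ by at most $C(|\tau|\|\nu\|_2+\tau^2\sqrt L)\le C\varrho^2$ in $L_2$. Taylor's formula gives

$$\|\mathcal F(\nu,\tau)-\mathcal F(0,0)-\mathcal L(\nu,\tau)\|_2\le C\varrho^2. \tag{15}$$

Choose $r>0$ with $\Gamma r\le1$, $C\Gamma^2r\le\frac14$ and $C\Gamma r\le\zeta/8$. Then fix $L$ with $C/\sqrt L\le r/4$ and $C/L\le\zeta/8$. Finally, fix $S$ so large that part 4 applies and $(-S/2,S/2)$ contains the given interval. Let $\mathcal D$ be the ball $\varrho\le\Gamma r$.

Suppose that $\tilde{\mathcal F}$ is continuous on $\mathcal D$, that $\tilde{\mathcal F}(\nu,\tau)-\nu$ has precompact range, and that $\|\tilde{\mathcal F}-\mathcal F\|_2\le r/2$ on $\mathcal D$. By (14) and (15), the map

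$$F\mapsto F-\tilde{\mathcal F}(\mathcal RF)=(\mathcal L-\tilde{\mathcal F})(\mathcal RF)$$

sends the ball $\|F\|_2\le r$ into itself. It is compact, since the terms $\nu$ cancel. By Schauder's theorem it has a fixed point. Hence *every such $\tilde{\mathcal F}$ has a zero in $\mathcal D$.*

**6) Stable rational perturbations.** It remains to make the perturbation causal and to let the period play the role of $\tau$.

Let $0<\vartheta<\varepsilon$. Choose transforms $D_0,D_1$ of real, smooth, compactly supported kernels that are uniformly within $\vartheta$ of $\Delta^0-\Delta^1$ and $\Delta^1$, respectively. Choose an integer $N_0$ such that these kernels vanish for $t\le-N_0T_0$. For a large integer $N_1\ge1/\vartheta$, put

$$\tilde\Delta(s):=e^{-sN_0T_0}\big(D_0(s)+e^{-sN_1T_0}D_1(s)\big),\qquad T(\tau):=T_0-\tau/N_1 .$$

The function $\tilde\Delta$ has a real causal integrable kernel, so it is a uniform limit of elements of $\mathbf{RH}_\infty$. Therefore

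$$\mathcal V_0:=\{\Delta\in\mathbf{RH}_\infty:\ \|\Delta-\tilde\Delta\|<\vartheta\}$$

is open and nonempty. It lies in $\mathbb B(C_*\varepsilon)$.

At the harmonics $\omega=2\pi k/T(\tau)$ we have

$$e^{-j\omega N_1T_0}=e^{-j\omega\tau},\qquad e^{-j\omega N_0T_0}=e^{-j\omega\tau N_0/N_1}.$$

The functions $D_0,D_1$ are continuous and vanish at infinity. For large $N_1$, it follows that

$$\big|\Delta(j2\pi k/T(\tau))-\Delta_\tau(2\pi k/T_0)\big|\le4\vartheta\qquad(k\in\mathbb Z,\ |\tau|\le1,\ \Delta\in\mathcal V_0). \tag{16}$$

The case $k=0$ gives $|y_\Delta|\le C\vartheta$.

Let $\tilde y(\nu,\tau)$ be obtained by multiplying the $k$th Fourier coefficient of $N_S+\nu$ by $H_\Delta(j2\pi k/T(\tau))$ and adding $y_\Delta$. Put

$$\tilde{\mathcal F}(\nu,\tau):=N_S+\nu-f(\tilde y(\nu,\tau)).$$

The equation $\tilde{\mathcal F}=0$ is exactly (2) with period $T(\tau)$, with time rescaled to period $T_0$.

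The multipliers are continuous in $\tau$ and uniformly $O(1/(1+|k|))$. This gives the continuity and compactness required in part 5. Together with (16) and the Cauchy-Schwarz inequality, it also shows that $\|\tilde y-y\|_\infty\to0$ as $\vartheta\to0$, uniformly on $\mathcal D$ and in $\Delta\in\mathcal V_0$.

For small $\vartheta$, part 5 therefore gives a zero of $\tilde{\mathcal F}$ for every $\Delta\in\mathcal V_0$. Its output satisfies $|\tilde y|\le R_0+2$, so the alteration of $f$ plays no role. Since $T(\tau)\to T_0$ as $\vartheta\to0$, a time translate of this output is within $\zeta$ of $y_*$ on the given interval. In particular, it is nonconstant. The set $\mathcal V:=\delta_0+\mathcal V_0$ has the required properties. $\square$

### B. Proof of Theorem 3(ii)

The equilibrium is the origin, and the nominal linearization is $g=-1/(c\tau(s^2+ps+q))$. Put

$$\hat q:=\sqrt{4q-p^2},\quad a:=\frac{\hat q-p}2,\quad b:=\frac{\hat q+p}2,\quad \lambda:=\frac\beta\tau,\quad \omega_p^2:=ab=q-\frac{p^2}2 .$$

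By (8), $0<\lambda<b<a$. The small-gain bound [1, Prop. 1] gives

$$\rho_*\ge\varrho_p:=1/\|g\|_{L_\infty}=c\tau|p|\hat q/2,$$

and $\varrho_p<1-\beta$. By part (i), it suffices to find points with norm arbitrarily close to $\varrho_p$ that have a neighborhood disjoint from $\mathcal P$.

We use the all-pass function $\delta_o:=\varrho_p(s-a)/(s+a)$ of [1] and a multiplier of Zames-Falb type [17]. Multipliers were used in a similar way at a Hopf bifurcation in [18].

A periodic solution of (7) satisfies

$$Z_\delta v=-v^3/3,\qquad Z_\delta:=\frac{c\tau(s^2+ps+q)+\delta}{\tau s+\beta}.$$

Direct multiplication shows that $Z_o:=Z_{\delta_o}=cM_o(s^2+\omega_p^2)/s$, where

$$M_o:=\frac{s(s+b)}{(s+\lambda)(s+a)}=\frac{b-\lambda}{a-\lambda}\,\frac s{s+\lambda}+\frac{a-b}{a-\lambda}\,\frac s{s+a}.$$

Since $Z_o(0)>0$, for small $\kappa>0$ we have

$$M:=M_o+\kappa Z_o=\kappa cs+k_0+k_1\frac s{s+\lambda}+k_2\frac s{s+a},\qquad k_0,k_1,k_2>0.$$

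For periodic $v$ we have $\langle\dot v,v^3\rangle=0$. Also, $\lambda/(s+\lambda)$ and $a/(s+a)$ are contractions on $L_4$. Hölder's inequality thus gives $\langle Mv,v^3\rangle\ge0$. So every periodic solution satisfies

$$\langle Mv,Z_\delta v\rangle\le0. \tag{17}$$

On the imaginary axis, $\Re(\overline{M_o}Z_o)=0$. For $\delta=(1+\epsilon)\delta_o$, it follows that

$$\Re(\overline MZ_\delta)=\kappa|Z_o|^2+\epsilon\,\Re\Big(\frac{\overline M\,\delta_o}{\tau s+\beta}\Big). \tag{18}$$

The first term is bounded away from zero outside any neighborhood of $\pm j\omega_p$. The coefficient of $\epsilon$ is bounded. At $s=\pm j\omega_p$ we have $M=M_o$ and $\delta_o=-c\tau p(s+p/2)$, so

$$\frac{\delta_o}{(\tau s+\beta)M_o}=-cp\,\frac{(s+p/2)(s+a)}{s(s+b)}=-cp\,\frac{2\omega_p^2+p^2/2}{b^2+\omega_p^2}>0 .$$

Hence (18) has a positive infimum over the axis for every small $\epsilon>0$. Since $M/(\tau s+\beta)$ is bounded, $\Re(\overline MZ_\delta)$ stays positive for all $\delta$ in an $H_\infty$ neighborhood of $(1+\epsilon)\delta_o$. There, (17) and Parseval's identity force $v=0$, and the whole periodic solution is zero. Letting $\epsilon\to0$ gives $\rho_{\rm osc}\le\varrho_p$. $\square$
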